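# NON-DIAGONAL NON-SEMICONTINUOUS VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the functional
$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx,\qquad u:I\to\mathbb R^d,$$
where $f=f(x,p,\xi)$ is not convex in $\xi$. Zagatti proved that $\mathcal F$ attains its minimum when the convex envelope $\overline f$ is a limit of smooth integrands $\overline f^n$ which are separately monotone in $p$, satisfy suitable growth and structural conditions, and are convex in $\xi$ with diagonal Hessian. He left open whether diagonality can be weakened. Keeping all his other hypotheses, we show that it can be dropped if and only if $d\le2$. In every dimension it can be replaced by $|\overline f^n_{\xi_i\xi_j}|\le C\overline f^n_{\xi_i\xi_i}$. For $d\ge3$ this is sharp: for every nondecreasing $\omega\ge 0$ with $\omega(t)/t\to\infty$ as $t\to0^+$, we construct a $C^\infty$ problem without minimizers in which $|\overline f_{\xi_i\xi_j}|\le\omega(\overline f_{\xi_i\xi_i})$ for $i\ne j$.

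For $f=g(\xi)+h(x,p)$, with $g$ continuous and superlinear, we find the exact condition on $g$. Minimizers exist for all boundary data and all continuous separately monotone $h$ with a linear lower bound if and only if, at each point where $\overline g<g$, the envelope $\overline g$ is locally affine along some coordinate direction, *with slope in a fixed countable set*. For $C^1$ potentials whose derivatives $h_{p_k}$ never vanish, the exact condition is the same without countability.

**Mathematics Subject Classification.** 49J05, 49J45.

**Keywords and phrases.** Non semicontinuous functional, non-existence of minimizers, monotone potential, Cantor set.

## 1. Introduction

This paper concerns the existence of minimizers of
$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx$$
among the Sobolev maps from a bounded interval $I$ into $\mathbb R^d$ with given boundary values. The integrand is coercive but not convex in its last variable. The Direct Method then applies only to the relaxed functional $\overline{\mathcal F}$, whose integrand is the convex envelope $\overline f$. One has to find a relaxed minimizer which avoids the detachment set $\{\overline f<f\}$.

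For integrands of sum type this can be done when the dependence on $u$ is linear [8] or concave [6]. In the scalar case monotonicity is another sufficient condition, by one-sided versions of Lyapunov's theorem [3, 7]. These do not extend to vector-valued maps without additional geometric hypotheses [5]. A different approach uses the Euler–Lagrange equation, see [4, 11, 12]; the paper [11] contains a necessary and sufficient condition for a class of regular scalar integrands.

The vectorial monotone case was studied by Zagatti in [14]. He assumes, on a sequence approximating $\overline f$, separate monotonicity in $p$, the vanishing of some derivative $\overline f_{\xi_k\xi_k}$ at each point of detachment, some conditions on mixed derivatives, and a diagonal Hessian in $\xi$. In [14, Rem. 2.3(3)] he describes the last assumption as technical and leaves open whether it can be weakened. His later paper [15] requires monotonicity in one fixed component and an affinity condition on the detachment set, and shows that these hypotheses are nearly optimal. Superlinear growth is treated in [16].

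We answer the question of [14]. The diagonal assumption is superfluous for $d\le2$. For $d\ge3$ the theorem is false without it, even for smooth integrands of sum type arbitrarily close to a diagonal one. We also locate the threshold. Existence holds if the off-diagonal entries of each row of the Hessian are bounded by a constant times the diagonal entry. For $d\ge3$ it can fail as soon as that constant is allowed to diverge, however slowly, when the diagonal entry tends to zero.

The obstruction comes from a particular feature of [14]: the index $k$ of the affine direction may depend on the point. In our example it alternates infinitely often between $1$ and $2$. While the envelope is affine in one direction, its slope in the other is slightly raised. Both slopes thus become strictly increasing along a Cantor set, and a monotone potential keeps every relaxed minimizer on that set for a positive time.

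For integrands $g(\xi)+h(x,p)$ we prove that there are no other obstructions than this one and the absence of an affine coordinate direction. This gives a necessary and sufficient condition on $g$, with no smoothness assumption and for any set of monotone components. It covers both the single component of [15] and the full separate monotonicity of [14].

Section 2 fixes the hypotheses. Section 3 contains the counterexample (Theorem 3.1) and Section 4 the matching existence result (Theorem 4.3). In Section 5 we prove the characterization for functionals of sum type (Theorem 5.1). In Section 6 we give its counterpart for potentials with non-vanishing derivatives (Theorem 6.1), the situation considered in [14, Thm. 5.2].

## 2. The problem, hypotheses and notations

We write $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$ and $\mathrm m$ for Lebesgue measure. Variables used as subscripts denote derivatives, $\mathcal H$ is the Hessian matrix, and $\partial$ is the subdifferential of a convex function.

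Let $I=\,]a,b[$, let $f:\overline I\times\mathbb R^{2d}\to\mathbb R$ be continuous, and let $\overline f$ be its convex envelope in $\xi$. The functionals $\mathcal F$ and $\overline{\mathcal F}$, with integrands $f$ and $\overline f$, are considered on
$$\mathcal W\doteq\{u\in W^{1,q}(I,\mathbb R^d):u(a)=u_a,\ u(b)=u_b\}.$$
The detachment set is $\mathcal D\doteq\{(x,p,\xi)\in I\times\mathbb R^{2d}:\overline f<f\}$. If $f=g(\xi)+h(x,p)$, then $\overline f=\overline g+h$, and we set $D\doteq\{\overline g<g\}\subseteq\mathbb R^d$.

**Hypothesis 1.** There are functions $\overline f^n\in C^2(\overline I\times\mathbb R^{2d})$, a set $M\subseteq\{1,\dots,d\}$ and signs $\sigma_i=\pm1$, $i\in M$, for which the following holds, with constants independent of $n$.

(i) $\overline f^n\to\overline f$ uniformly on compact sets.

(ii) For some $q>1$, $0\le r<q$, $\alpha>0$, $\beta\ge0$ and $\gamma\in L^1(I)$,
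$$\overline f^n\ge\alpha|\xi|^q-\beta|p|^r-\gamma(x),\qquad|\overline f^n_\xi|\ge\alpha|\xi|^{q-1}-\beta .$$

(iii) For some $\gamma_1\in L^1(I)$ and every $N>0$, we have $|\overline f^n|,|\overline f^n_\xi|,|\overline f^n_p|\le\gamma_1(x)+C_N|\xi|^q$ when $|p|\le N$.

(iv) Each $\overline f^n$ is convex in $\xi$, and $M$ is the set of indices $i$ with $\inf\overline f^n_{\xi_i\xi_i}=0$.

(v) $\sigma_i\overline f^n_{p_i}\ge0$ for $i\in M$.

(vi) Where $\overline f^n_{\xi_i\xi_i}=0$, we have $\sigma_i\overline f^n_{x\xi_i}\le0$ and $\overline f^n_{\xi_ip_j}=0$ for all $j$.

(vii) Where $\overline f^n_{\xi_i\xi_i}>0$ and $|\xi|\le N$, we have $|\overline f^n_{x\xi_i}|,|\overline f^n_{\xi_ip_j}|\le C_N\overline f^n_{\xi_i\xi_i}$ for all $j$.

(viii) For every $\epsilon>0$ and all $n\ge n_\epsilon$, at each point where $\overline f^n<f-\epsilon$ there is $k\in M$ with $\overline f^n_{\xi_k\xi_k}=0$.

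**Hypothesis 2.** For every compact $K\subset\mathcal D$ there is $C_K$ such that, for all large $n$,
$$|\overline f^n_{\xi_i\xi_j}|\le C_K\,\overline f^n_{\xi_i\xi_i}\quad\text{on }K,\qquad i\in M,\ j\ne i.\tag{2.1}$$

**Remark 2.1.** Hypothesis 1 is, item by item, Hypothesis 1 of [14], except that (iv) no longer asks $\mathcal H_\xi(\overline f^n)$ to be diagonal. With that extra requirement, $\mathcal F$ has a minimizer by [14, Thm. 4.4].

**Definition 2.2.** A convex function $\varphi:\mathbb R^d\to\mathbb R$ is *$k$-flat at $\xi$, with slope $c$*, if $\varphi(\xi+te_k)=\varphi(\xi)+ct$ for all $t$ near $0$. We denote by $V(\varphi,\xi)$ the set of vectors $\zeta$ such that $t\mapsto\varphi(\xi+t\zeta)$ is affine near $0$.

We need two standard facts.

**Lemma 2.3.** *The set $V=V(\varphi,\xi)$ is a linear subspace. If $\varphi$ is not $k$-flat at $\xi$ for any $k\in M$, there is $w\in V^\perp$ with $w_k\ne0$ for all $k\in M$.*

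*Proof.* We may suppose $\xi=0$ and $\varphi\ge0=\varphi(0)$. Then $V$ is the cone generated by the symmetric convex set $\{\zeta:\varphi(\zeta)=\varphi(-\zeta)=0\}$, so it is a subspace. If $e_k\notin V$, then $V^\perp\cap e_k^\perp$ is a proper subspace of $V^\perp$. Finitely many proper subspaces cannot cover $V^\perp$. ∎

**Lemma 2.4.** *Let $f=g(\xi)+h(x,p)$, with $g,h$ continuous and $g$ bounded below. Then $v$ minimizes $\mathcal F$ if and only if $v$ minimizes $\overline{\mathcal F}$ and $v'\notin D$ almost everywhere.*

*Proof.* Since $\overline{\mathcal F}\le\mathcal F$, it suffices to show that $\inf\mathcal F\le\overline{\mathcal F}(u)$ for every $u\in\mathcal W$. Piecewise affine interpolants of $u$ converge uniformly and do not increase $\int\overline g(u')$, by Jensen's inequality. Write each slope $\xi$ of an interpolant as a convex combination $\sum t_i\xi^i$ with $\sum t_ig(\xi^i)\le\overline g(\xi)+\epsilon$. Replace the corresponding piece by a fine zigzag which uses the slopes $\xi^i$ in the proportions $t_i$. We conclude because $\int h(x,u)$ is continuous under uniform convergence. ∎

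Finally, we fix a Cantor set of positive measure. For finite binary words $s$, of length $|s|$, define closed intervals $\Delta_s$ as follows. Put $\Delta_\emptyset=[0,1]$. Removing from $\Delta_s$ the concentric open interval of length $4^{-|s|-1}$, called a *gap of generation* $|s|$, leaves a left part $\Delta_{s0}$ and a right part $\Delta_{s1}$. The set $\mathcal C\doteq\bigcap_m\bigcup_{|s|=m}\Delta_s$ has measure $1/2$, and the union of the gaps is dense in $[0,1]$.

## 3. Examples without minimizers

**Theorem 3.1.** *Let $d\ge3$, and let $\omega:[0,\infty[\,\to[0,\infty[$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0^+$. Take $I=\,]0,1[$, $u_a=0$ and $u_b=e_3/2$. There is an integrand $f=g(\xi)+h(x,p)$ such that:*

*(a) $g,\overline g,h$ are of class $C^\infty$, and $h$ is nondecreasing in every $p_i$;*

*(b) Hypothesis 1 holds with $q=2$ and $\overline f^n=\overline f$ for all $n$;*

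*(c) $|\overline f_{\xi_i\xi_j}|\le\omega(\overline f_{\xi_i\xi_i})$ everywhere, for all $i\ne j$;*

*(d) $\mathcal F$ has no minimizer in $\mathcal W$.*

*Proof.* **Step 1. Auxiliary functions.** Fix smooth functions of one variable as follows.

- $W_1=W_2$ is even and convex, vanishes on $[-1,1]$, has constant positive second derivative on $[2,\infty[$, and satisfies $W_1(2)\ge2$. For $j\ge3$, $W_j(s)=s^2/2$. Thus $W_j(s)\ge s$ for all $j$ and $s\ge2$.
- $R(s)=0$ for $s\le-1$, $R(s)=s$ for $s\ge1$, $0\le R''\le1$ and $R''(0)>0$. A suitable mollification of $\max\{s,0\}$ will do.
- $\chi$ is positive on $]-1,1[$ and zero elsewhere.
- $\psi$ is nondecreasing, equals $e^s-1$ for $s\le1$, and is constant for $s\ge2$.

Cut every gap of $\mathcal C$ at its midpoint and list the resulting disjoint open intervals as
$$I_m=\,]z_m-2/\lambda_m,\ z_m+2/\lambda_m[,\qquad m\ge1.$$
Note that $\lambda_m\ge1$. Put $j(m)=1$ if $I_m$ is a left half and $j(m)=2$ otherwise. Every $\Delta_s$ contains a gap, so
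$$\mathcal C\subseteq\overline{\{z_m:j(m)=j\}},\qquad j=1,2.\tag{3.1}$$
Given $\epsilon\in\,]0,1[$, choose $0<\epsilon_m\le\epsilon(2\lambda_m)^{-m}$ so small that
$$\lambda_mt\le2^{-m}\omega(t)\qquad\text{for }0\le t\le\epsilon_m.\tag{3.2}$$

**Step 2. The function $g$.** Define
$$G(\xi)\doteq\sum_{j=1}^dW_j(\xi_j)+\sum_{m\ge1}\epsilon_mR\big(\xi_{j(m)}+\lambda_m(\xi_3-z_m)\big),\qquad g(\xi)\doteq G(\xi)+\chi(\xi_1)\chi(\xi_2).$$
We have $\sum\epsilon_m\lambda_m\le\epsilon$ and $\sum\epsilon_m\lambda_m^l<\infty$ for every $l$. Hence the series defines a smooth nonnegative convex function with bounded gradient, and $G$ is smooth and convex.

If $\xi_3\notin I_m$, then $|\lambda_m(\xi_3-z_m)|\ge2$, and the $m$-th term is affine in $\xi_{j(m)}\in[-1,1]$. A given $\xi_3$ belongs to at most one $I_m$. Therefore
$$\text{for each }\xi_3\text{ there is }k\in\{1,2\}\text{ such that }G\text{ is affine in }\xi_k\in[-1,1].\tag{3.3}$$
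Since $G\le g$, with equality when $|\xi_1|\ge1$ or $|\xi_2|\ge1$, it follows that
$$\overline g=G,\qquad D=\,]-1,1[^2\times\mathbb R^{d-2}.$$

Put $t_m=\epsilon_mR''(\xi_{j(m)}+\lambda_m(\xi_3-z_m))\in[0,\epsilon_m]$. The only off-diagonal entries of $\mathcal H(G)$ which can be nonzero are $G_{\xi_j\xi_3}=G_{\xi_3\xi_j}$, $j=1,2$. When $j(m)=j$, both $G_{\xi_j\xi_j}$ and $G_{\xi_3\xi_3}$ are at least $t_m$. By (3.2),
$$0\le G_{\xi_j\xi_3}=\sum_{j(m)=j}\lambda_mt_m\le\omega\big(\min\{G_{\xi_j\xi_j},G_{\xi_3\xi_3}\}\big).$$
This proves (c).

**Step 3. The function $h$.** Let $u(x)=\frac12x^2e_3$ and $P(x)=\nabla G(u'(x))$. Explicitly,
$$P_j(x)=\sum_{j(m)=j}\epsilon_mR'(\lambda_m(x-z_m))\quad(j=1,2),\qquad P_3(x)=x+\sum_m\epsilon_m\lambda_mR'(\lambda_m(x-z_m)),$$
and $P_j=0$ for $j>3$. Consequently
$$P_j'\ge0,\qquad\int_IP_j'\,dx<2,\qquad P'_{j(m)}(z_m)>0.\tag{3.4}$$
Set
$$h(x,p)\doteq\sum_{j=1}^dP_j'(x)\,\psi(p_j-u_j(x)).$$
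Then (a) holds.

We check (b), with $M=\{1,2\}$ and $\sigma_1=\sigma_2=1$. Items (i) and (v) are clear. Items (ii) and (iii) follow from the quadratic growth of the $W_j$, because $h$, $h_p$ and the gradient of the series are bounded. For (iv), note that $G_{\xi_j\xi_j}(0)=0$ for $j=1,2$, while $G_{\xi_j\xi_j}\ge1$ for $j\ge3$. The mixed derivatives in (vi) and (vii) vanish identically. Item (viii) follows from (3.3).

**Step 4. Non-existence.** Let $v=u+\phi\in\mathcal W$. By the convexity of the series,
$$G(v')-G(u')-P\cdot\phi'\ge\sum_jW_j(\phi_j').$$
An integration by parts gives
$$\overline{\mathcal F}(v)-\overline{\mathcal F}(u)\ge\sum_jT_j,\qquad T_j\doteq\int_IW_j(\phi_j')\,dx+\int_IP_j'\,\big(\psi(\phi_j)-\phi_j\big)\,dx .$$
Fix $j$ and put $N=\max|\phi_j|$.

Suppose $N>1$. We have $\int_I|\phi_j'|\ge2N$ and $\psi(\phi_j)-\phi_j\ge-N$. Jensen's inequality and (3.4) give $T_j>W_j(2N)-2N\ge0$.

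Suppose $N\le1$. Since $e^s-1>s$ for $s\ne0$, we have $T_j\ge0$, and equality forces $\phi_j=0$ wherever $P_j'>0$.

Thus $u$ minimizes $\overline{\mathcal F}$, and every minimizer $v$ satisfies $v_{j(m)}(z_m)=0$ for all $m$. By (3.1), $v_1=v_2=0$ on $\mathcal C$. Hence $v_1'=v_2'=0$ almost everywhere on $\mathcal C$, so $v'\in D$ on a set of measure at least $1/2$. Lemma 2.4 gives (d). ∎

**Remark 3.2.** As $\epsilon\to0$, the integrand converges locally uniformly, with all its derivatives, to
$$\sum_jW_j(\xi_j)+\chi(\xi_1)\chi(\xi_2)+\psi(p_3-x^2/2).$$
This limit satisfies all the assumptions of [14], including the diagonal one.

## 4. The existence result

We start with a version of the integro-extremization method of [13], which uses one-sided variations as in [3, 7].

**Lemma 4.1.** *Let $\overline f$ be continuous, and let $\sigma_i\overline f$ be nondecreasing in $p_i$ for $i\in M$. Suppose that $\overline{\mathcal F}$ has a finite minimum and that, among its minimizers, $u$ minimizes*
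$$\Lambda(v)\doteq\sum_{i\in M}\sigma_i\int_Iv_i\,dx.$$
*Let $k\in M$, $\delta>0$, and let $E\subseteq I$ be a measurable set such that*
$$\overline f(x,u(x),u'(x)+te_k)=\overline f(x,u(x),u'(x))+c(x)t,\qquad x\in E,\ |t|\le\delta,$$
*where $\sigma_kc$ is nonincreasing on $E$. Then $\mathrm m(E)=0$.*

*Proof.* Suppose $\mathrm m(E)>0$. After shrinking $E$ we may assume that $c$ is bounded. Split $E$ into a left part $E^-$ and a right part $E^+$ of equal measure, and set
$$\phi(x)=\delta\int_a^x(1_{E^-}-1_{E^+})\,dt,\qquad v=u-\sigma_k\phi\,e_k .$$
Then $v\in\mathcal W$, $\phi\ge0$ and $\phi\not\equiv0$. By monotonicity in $p_k$,
$$\overline{\mathcal F}(v)\le\int_I\overline f(x,u,v')\,dx=\overline{\mathcal F}(u)-\delta\Big(\int_{E^-}\sigma_kc\,dx-\int_{E^+}\sigma_kc\,dx\Big)\le\overline{\mathcal F}(u).$$
So $v$ is a minimizer with $\Lambda(v)<\Lambda(u)$, a contradiction. ∎

Condition (viii) is infinitesimal, and its index may change with the point and with $n$. The next lemma shows that it nevertheless produces a segment of affinity. Curves like the one in the proof were used by Albano and Cannarsa [1] to propagate singularities of semiconcave functions.

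**Lemma 4.2.** *Let $\varphi^n\in C^2(\mathbb R^d)$ be convex and converge locally uniformly to $\varphi$. Let $\rho>0$. Suppose that for every $n$ and every $|\xi|\le\rho$ there is $k\in M$ with $\varphi^n_{\xi_k\xi_k}(\xi)=0$. Then $\varphi$ is $k$-flat at $0$ for some $k\in M$.*

*Proof.* Otherwise Lemma 2.3 gives $w\perp V(\varphi,0)$ with $\mu\doteq\min_{k\in M}w_k^2>0$ and $4|w|\le\rho$. Put
$$\Theta^n(\zeta)=\varphi^n(\zeta)+\varphi^n(-\zeta)-2\varphi^n(0)\ge0 .$$
For $\epsilon>0$ let $\zeta=\zeta_{n,\epsilon}$ minimize $\Theta^n(\zeta)+\epsilon|\zeta-w|^2$. Comparison with the origin yields
$$|\zeta|\le2|w|,\qquad\Theta^n(\zeta)\le\epsilon|w|^2.\tag{4.1}$$

The map $A=\mathrm{id}+\epsilon^{-1}\nabla\varphi^n$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with $1$-Lipschitz inverse. The stationarity of $\zeta$ reads $A(\zeta)-A(-\zeta)=2w$. Hence the curve
$$y(t)=A^{-1}\big(A(-\zeta)+tw\big),\qquad0\le t\le2,$$
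joins $-\zeta$ to $\zeta$ and satisfies $|y|\le4|w|\le\rho$. Differentiating, we obtain
$$y'+\epsilon^{-1}By'=w,\qquad B=\mathcal H(\varphi^n)(y).$$

For each $t$ there is $k\in M$ with $B_{kk}=0$. Since $B$ is positive semidefinite, its $k$-th row vanishes, and so $y_k'=w_k$. Therefore
$$w\cdot y'=|y'|^2+\epsilon^{-1}By'\cdot y'\ge w_k^2\ge\mu .$$
Integration gives $w\cdot\zeta\ge\mu$.

Let $n\to\infty$ and then $\epsilon\to0$, along subsequences. By (4.1) we obtain $\zeta_*$ with $w\cdot\zeta_*\ge\mu$ and $\varphi(\zeta_*)+\varphi(-\zeta_*)=2\varphi(0)$. This equality implies $\zeta_*\in V(\varphi,0)$, contrary to the choice of $w$. ∎

**Theorem 4.3.** *Assume Hypotheses 1 and 2. Then $\mathcal F$ has a minimizer in $\mathcal W$.*

*Proof.* **Step 1.** By (i), (ii) and (v), $\overline f$ is continuous, $\sigma_i\overline f$ is nondecreasing in $p_i$ for $i\in M$, and $\overline{\mathcal F}$ is coercive and sequentially weakly lower semicontinuous. Its minimizers form a nonempty weakly compact set. Let $u$ minimize $\Lambda$ on this set, and write $z(x)=(x,u(x),u'(x))$. Since $\overline{\mathcal F}\le\mathcal F$, it suffices to prove that $z(x)\notin\mathcal D$ almost everywhere. Suppose the contrary.

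The set $\mathcal D$ is open. By (i) and (viii), for each compact subset of $\mathcal D$ and all large $n$, some $\overline f^n_{\xi_k\xi_k}$ with $k\in M$ vanishes at each point of that subset. Lemma 4.2 then shows that for every $(x,p,\xi)\in\mathcal D$ the function $\overline f(x,p,\cdot)$ is $k$-flat at $\xi$ for some $k\in M$.

Affinity on a coordinate segment of given length is a closed condition on its centre. So there are $k\in M$, $\delta>0$ and a measurable set $E_0$ of positive measure such that, for $x\in E_0$, we have $z(x)\in\mathcal D$ and
$$\overline f(z(x)+t\mathbf e)=\overline f(z(x))+c(x)t\qquad\text{for }|t|\le2\delta,\tag{4.2}$$
where $\mathbf e=(0,0,e_k)$. By the Lindelöf property, there is $z_0\in\mathcal D$ such that $\{x\in E_0:z(x)\in U\}$ has positive measure for every neighbourhood $U$ of $z_0$. Decrease $\delta$ so that the closed ball $K$ with centre $z_0$ and radius $2\delta$ lies in $\mathcal D$.

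**Step 2.** By (vi), (vii) and (2.1), there is $C\ge1$ such that, on $K$ and for large $n$,
$$\sigma_k\nabla\overline f^n_{\xi_k}\cdot\tau\le C|\tau|\,\overline f^n_{\xi_k\xi_k}\tag{4.3}$$
for every $\tau\in\mathbb R^{1+2d}$ with nonnegative $x$-component. Here the gradient is taken in all the variables.

The set $E=\{x\in E_0:|z(x)-z_0|\le\delta/(2C)\}$ has positive measure. Take $x<y$ in $E$ and put $\tau=z(y)-z(x)$, so that $C|\tau|\le\delta$. The segment from $z(x)+\sigma_k\delta\mathbf e$ to $z(y)$ lies in $K$ and has direction $\tau-\sigma_k\delta\mathbf e$. By (4.3), the derivative of $\sigma_k\overline f^n_{\xi_k}$ along it is at most $(C|\tau|-\delta)\overline f^n_{\xi_k\xi_k}\le0$. Hence
$$\sigma_k\overline f^n_{\xi_k}(z(y))\le\sigma_k\overline f^n_{\xi_k}(z(x)+\sigma_k\delta\mathbf e).$$

When convex functions converge to an affine function on an interval, their derivatives converge to its slope at interior points. By (4.2) we obtain $\sigma_kc(y)\le\sigma_kc(x)$. Lemma 4.1 now gives $\mathrm m(E)=0$, a contradiction. ∎

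**Corollary 4.4.** *Hypothesis 1 alone guarantees the existence of a minimizer of $\mathcal F$ if and only if $d\le2$.*

*Proof.* A positive semidefinite $2\times2$ matrix with a zero diagonal entry is diagonal. So for $d=2$ Hypothesis 2 follows from (i), (iv) and (viii), and for $d=1$ it is void. For $d\ge3$ use Theorem 3.1. ∎

## 5. Functionals of sum type: a necessary and sufficient condition

We now dispense with the approximating sequence and with all smoothness. In the rest of the paper $q=1$ in the definition of $\mathcal W$, and $M$ is an arbitrary subset of $\{1,\dots,d\}$.

**Hypothesis 3.** We have $f=g(\xi)+h(x,p)$, where $g:\mathbb R^d\to\mathbb R$ is continuous and $g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.

We call $h:\overline I\times\mathbb R^d\to\mathbb R$ an *$M$-monotone potential* if it is continuous, $h\ge-\beta(1+|p|)$ for some $\beta$, and for each $k\in M$ there is a sign $\sigma_k$ such that $\sigma_kh$ is nondecreasing in $p_k$. The signs may depend on $h$. For such $h$, by Tonelli's theorem, the minimizers of $\overline{\mathcal F}$ form a nonempty set, compact for uniform convergence.

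The set $D$ is open. For $P\in\mathbb R^d$ we put
$$F(P)\doteq\{\xi:P\in\partial\overline g(\xi)\}.$$
This is a nonempty compact convex set on which $\overline g$ is affine. The multifunction $F$ has closed graph and is bounded on bounded sets.

**Theorem 5.1.** *Assume Hypothesis 3. The following properties of $g$ are equivalent.*

*(a) $\mathcal F$ has a minimizer for every $I,u_a,u_b$ and every $M$-monotone potential.*

*(b) $\mathcal F$ has a minimizer for $I=\,]0,1[$, every $u_a,u_b$ and every $M$-monotone potential of the form $\sum_kh_k(x,p_k)$ with $h_k\in C^\infty$.*

*(c) There is a countable set $S\subset\mathbb R$ such that, at every $\xi\in D$, the function $\overline g$ is $k$-flat with slope in $S$ for some $k\in M$.*

*Proof.* Assume (c), and let $u$ be as in Lemma 4.1. The set $D$ is covered by the countably many closed sets
$$\{\xi:\overline g(\xi+te_k)=\overline g(\xi)+ct\ \text{ for }|t|\le1/m\},\qquad k\in M,\ c\in S,\ m\ge1.$$
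By Lemma 4.1, $u'$ lies in each of them only on a null set. This proves (a). Clearly (a) implies (b).

We now suppose that (c) fails and construct a counterexample to (b).

**Step 1. Supporting directions.** For $A\subseteq M$ let $\mathbb R^A$ be the span of the $e_k$, $k\in A$. Consider an ordered partition $\pi=(J_0,J_1,\dots,J_l)$ of $M$, where $l\ge0$ and only $J_0$ may be empty. Put $A_i=J_i\cup\dots\cup J_l$ and $A_{l+1}=\emptyset$. Let $X_\pi$ be the set of triples
$$(\xi,P,\nu)\in D\times\mathbb R^d\times(\mathbb R\setminus\{0\})^d$$
such that $\xi\in F(P)$ and, for $i=1,\dots,l$,
$$\zeta\in\mathbb R^{A_i},\quad\xi+\zeta\in F(P)\quad\Longrightarrow\quad\sum_{k\in J_i}\nu_k\zeta_k\ge0.\tag{5.1}$$
The triples violating (5.1) form the projection of a $\sigma$-compact set of quadruples $(\xi,P,\nu,\zeta)$. Thus $X_\pi$ is a $G_\delta$ subset of $\mathbb R^{3d}$, and it is completely metrizable [10, Thm. 3.11].

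Let $\xi\in D$ and $P\in\partial\overline g(\xi)$. Let $J_0$ be the set of $k\in M$ for which $\overline g$ is $k$-flat at $\xi$; the corresponding slopes are the numbers $P_k$. We claim that $(\xi,P,\nu)\in X_\pi$ for some $\nu$ and some $\pi$ beginning with this $J_0$.

Suppose that $J_0,\dots,J_{i-1}$ have been chosen and that the set $A$ of the remaining indices of $M$ is not empty. The convex set $(F(P)-\xi)\cap\mathbb R^A$ contains $0$. It is not a neighbourhood of $0$ in $\mathbb R^A$, because $A\cap J_0=\emptyset$. So there is a nonzero $w\in\mathbb R^A$ with $w\cdot\zeta\ge0$ on this set. Put $J_i=\{k:w_k\ne0\}$ and $\nu_k=w_k$ for $k\in J_i$. The process exhausts $M$ in finitely many steps. Setting the undefined entries of $\nu$ equal to $1$ proves the claim.

**Step 2. A monotone Cantor set of slopes.** We use a perfect set argument of a type familiar in descriptive set theory; compare [9]. For $L\subseteq M$, call a set of triples *$L$-small* if it is covered by countably many sets of the form $\{P_k=c\}$, with $k\in L$ and $c\in\mathbb R$. Only the empty set is $\emptyset$-small.

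If every $X_\pi$ were $J_0$-small, with $J_0$ the first block of $\pi$, Step 1 would give (c). Fix $\pi$ for which this fails. Let $Z\subseteq M$ be maximal among the sets for which there are constants $c_k$ such that
$$X\doteq X_\pi\cap\{P_k=c_k\ \text{ for all }k\in Z\}$$
is not $J_0$-small. Then $Z\cap J_0=\emptyset$, that is, $Z\subseteq A_1$. Put $L=M\setminus Z$. By maximality, $X\cap\{P_k=c\}$ is $J_0$-small for all $k\in L$ and $c\in\mathbb R$. Hence $X$ is not $L$-small.

Remove from $X$ all its relatively open $L$-small subsets. Their union is $L$-small, by the Lindelöf property. What remains is a nonempty closed subset $Y$ of $X_\pi$, none of whose nonempty relatively open subsets is $L$-small. In particular, each such subset contains triples $(\xi,P,\nu)$ and $(\tilde\xi,\tilde P,\tilde\nu)$ with $\tilde P_k\ne P_k$ for all $k\in L$. (If $L=\emptyset$, the two triples may coincide.)

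There are a nonempty open set $U_\emptyset\subseteq Y$ and signs $\sigma_k$, $k\in L$, such that every nonempty open subset of $U_\emptyset$ contains a pair of triples with
$$\sigma_k(\tilde P_k-P_k)>0\qquad\text{for all }k\in L.\tag{5.2}$$
Indeed, otherwise we could shrink $Y$ once for each of the finitely many sign vectors and reach a nonempty open set in which none of them occurs.

Fix a complete compatible metric on $Y$ which dominates the Euclidean distance. Shrink $U_\emptyset$ so that its diameter is at most $1$ and every $\nu_k$ has constant sign on it. Since (5.2) is an open condition, we can choose inductively nonempty open sets $U_s\subseteq Y$, indexed by binary words, such that:

- $\operatorname{diam}U_s\le2^{-|s|^2}$;
- the closures in $Y$ of $U_{s0}$ and $U_{s1}$ lie in $U_s$;
- (5.2) holds whenever the first triple is in $U_{s0}$ and the second in $U_{s1}$.

For $x\in\mathcal C$, let $(\xi(x),P(x),\nu(x))\in Y$ be the unique point common to all $U_s$ with $x\in\Delta_s$. This defines a continuous map on $\mathcal C$.

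**Step 3. The trajectory.** Let $\vartheta$ be smooth, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, with $\vartheta'>0$ on $]0,1[$. Consider the series, taken over all gaps $]x^-,x^+[$,
$$P(0)+\sum\vartheta\Big(\frac{x-x^-}{x^+-x^-}\Big)\big(P(x^+)-P(x^-)\big).$$
It converges uniformly with all its derivatives, since $\sum_m2^m4^{(m+1)j}2^{-m^2}<\infty$ for every $j$. For $x\in\mathcal C$, the partial sum over the gaps of generation less than $m$ differs from $P(x)$ by at most $2^m2^{-m^2}$. So the series is a smooth extension of $P$ to $[0,1]$, which on each gap runs along the segment joining the values at the endpoints. Extend $\nu$ in the same way. Then:

- $P_k$ is constant for $k\in Z$;
- $\sigma_kP_k'\ge0$ for $k\in L$, with strict inequality on every gap;
- each $\nu_k$ is smooth and never vanishes on $[0,1]$.

For $k\in Z$ define $\sigma_k$ to be the sign of $\nu_k$.

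For $x$ in a gap, let $\xi(x)$ be the point of $F(P(x))$ which minimizes lexicographically
$$\eta\mapsto\Big(\sum_{k\in J_1}\nu_k(x)\eta_k,\ \dots,\ \sum_{k\in J_l}\nu_k(x)\eta_k,\ \eta_1,\dots,\eta_d\Big).$$
Adding a vector of $\mathbb R^{A_i}$ to $\eta$ does not change the first $i-1$ entries. Hence $(\xi(x),P(x),\nu(x))$ satisfies (5.1) for every $x\in[0,1]$.

The map $\xi$ is bounded. It is measurable by repeated use of the measurable maximum theorem: the minimum points of a Carathéodory function on a measurable multifunction with nonempty compact values form again such a multifunction [2, Thm. 18.19]. Set
$$u(x)=\int_0^x\xi(t)\,dt,\qquad u_a=0,\qquad u_b=u(1).$$

**Step 4. The potential.** Choose smooth functions $\rho_k\ge0$ on $[0,1]\times\mathbb R$ such that:

- for $k\notin Z$, $\rho_k(x,s)=0$ exactly when $s=u_k(x)$, and $|(\rho_k)_s|\le1$;
- for $k\in Z$, $\rho_k(x,s)=0$ exactly when $\sigma_k(s-u_k(x))\le0$, and $\sigma_k(\rho_k)_s\ge0$.

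Both are obtained as series with sufficiently small positive coefficients. In the first case, use bump functions whose positivity sets exhaust the complement of the graph of $u_k$. In the second, use the functions $\kappa(x)\vartheta(\sigma_k(s-t))$, where $t$ is rational and $\kappa$ is a bump function on an interval with rational endpoints on whose intersection with $[0,1]$ we have $\sigma_k(t-u_k)>0$.

Define
$$h(x,p)\doteq P'(x)\cdot p+\sum_{k\in L}\sigma_kP_k'(x)\rho_k(x,p_k)+\sum_{k\notin L}\rho_k(x,p_k).$$
For $k\in L$ we have $\sigma_kh_{p_k}=\sigma_kP_k'\,(1+\sigma_k(\rho_k)_s)\ge0$. For $k\in Z$ we have $\sigma_kh_{p_k}=\sigma_k(\rho_k)_s\ge0$. Moreover $h\ge P'\cdot p$. So $h$ is a potential of the kind allowed in (b).

**Step 5. Uniqueness of the relaxed minimizer.** For $v=u+\phi\in\mathcal W$, integration by parts gives
$$\overline{\mathcal F}(v)-\overline{\mathcal F}(u)=\int_I\big[\overline g(v')-\overline g(u')-P\cdot\phi'\big]dx+\sum_{k\in L}\int_I\sigma_kP_k'\rho_k(x,v_k)\,dx+\sum_{k\notin L}\int_I\rho_k(x,v_k)\,dx .$$
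All the integrands are nonnegative, so $u$ is a minimizer. If $v$ is a minimizer too, they all vanish almost everywhere. Since the gaps are dense, we get
$$u'+\phi'\in F(P)\ \text{ a.e.},\qquad\phi_k\equiv0\quad(k\notin Z),\qquad\nu_k\phi_k\le0\quad(k\in Z).$$
In particular $\phi$ takes values in $\mathbb R^{A_1}$.

Suppose that $\phi$ takes values in $\mathbb R^{A_i}$, with $i\le l$, and put
$$y=-\sum_{k\in J_i}\nu_k\phi_k=\sum_{k\in J_i}|\nu_k\phi_k|.$$
Applying (5.1) with $\zeta=\phi'(x)$, we obtain almost everywhere
$$y'\le-\sum_{k\in J_i}\nu_k'\phi_k\le\Big(\max_k\|\nu_k'/\nu_k\|_\infty\Big)\,y .$$
Since $y(0)=0$, Gronwall's lemma gives $y\equiv0$. Thus $\phi$ takes values in $\mathbb R^{A_{i+1}}$. By induction $\phi\equiv0$.

So $u$ is the only minimizer of $\overline{\mathcal F}$, and $u'\in D$ almost everywhere on $\mathcal C$. By Lemma 2.4, $\mathcal F$ has no minimizer, and (b) fails. ∎

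**Remark 5.2.** Suppose $\overline g(\xi)=\sum_k\overline g_k(\xi_k)$, as happens in the diagonal case and when $d=1$. Then countability in (c) is automatic, because a convex function of one variable has at most countably many maximal intervals of affinity. This explains why the condition does not appear in the scalar theory or in [14].

## 6. Removing the countability of the slopes

Theorem 5.2 of [14] deals with potentials whose derivatives do not vanish along the relaxed minimizer. In that situation the slopes play no role. The sufficiency part below is the classical argument based on the Euler–Lagrange equation (see [4, 12]); our contribution is the converse.

**Theorem 6.1.** *Assume Hypothesis 3. The following properties of $g$ are equivalent.*

*(a) $\mathcal F$ has a minimizer for every $I,u_a,u_b$ and every $M$-monotone potential $h\in C^1$ such that $h_{p_k}$ never vanishes for $k\in M$.*

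*(b) At every $\xi\in D$, the function $\overline g$ is $k$-flat for some $k\in M$.*

*Proof.* **Step 1. The Euler–Lagrange inclusion.** If $h\in C^1$ and $u$ minimizes $\overline{\mathcal F}$, there is $P\in C^1(\overline I,\mathbb R^d)$ such that
$$P'=h_p(x,u),\qquad u'\in F(P)\ \text{ a.e.}\tag{6.1}$$
Indeed, put $Q(x)=\int_a^xh_p(t,u(t))\,dt$. Comparing $u$ with $u+t\phi$ as $t\to0^+$, and using the convexity of $\overline g$, we see that $u'$ minimizes $\int_I[\overline g(\eta)-Q\cdot\eta]$ under the constraint $\int_I\eta=u_b-u_a$. The infimum is a finite convex function of the right-hand side of the constraint. If $P_0$ is a subgradient at $u_b-u_a$, then $u'$ minimizes $\int_I[\overline g(\eta)-(P_0+Q)\cdot\eta]$ without constraint. So $P=P_0+Q$ satisfies (6.1).

**Step 2. (b) implies (a).** Let $u$ minimize $\overline{\mathcal F}$, and suppose $u'\in D$ on a set of positive measure. By (b), (6.1) and Lusin's theorem, there are $k\in M$, $\delta>0$ and a set $E$ of positive measure such that $u'|_E$ is continuous and $u'(x)\pm\delta e_k\in F(P(x))$ for $x\in E$. The monotonicity of $\partial\overline g$ gives
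$$\delta|P_k(y)-P_k(x)|\le|P(y)-P(x)|\,|u'(y)-u'(x)|,\qquad x,y\in E.$$
Hence $h_{p_k}(x,u(x))=P_k'(x)=0$ at every non-isolated point of $E$, a contradiction. So $u$ minimizes $\mathcal F$.

**Step 3. A family of potentials.** Suppose that (b) fails at $\xi_0\in D$. Replacing $u$ by $u-x\xi_0$ and subtracting an affine function from $g$, we may assume $\xi_0=0$ and $\overline g\ge0=\overline g(0)$. By Lemma 2.3 there is $w\perp V(\overline g,0)$ with $|w_k|\ge2$ for $k\in M$. Take $I=\,]0,1[$, zero boundary values and
$$h=\epsilon H,\qquad H(p)=w\cdot p+\sqrt{1+|p|^2}-1,\qquad0<\epsilon\le1.$$
These potentials are allowed in (a). By strict convexity, $\overline{\mathcal F}$ has a unique minimizer $u_\epsilon$. Let $P_\epsilon$ be given by (6.1). Comparison with the zero map yields
$$\int_I\overline g(u_\epsilon')\,dx+\epsilon\int_IH(u_\epsilon)\,dx\le0.\tag{6.2}$$

By superlinearity, $\|u_\epsilon'\|_1$ is bounded independently of $\epsilon$. Since $\partial\overline g$ is locally bounded, so is $\min_{\overline I}|P_\epsilon|$. As $\nabla H$ is bounded, (6.1) shows that $P_\epsilon$, and then $u_\epsilon'$, are uniformly bounded. Now (6.2) gives $\int\overline g(u_\epsilon')\to0$ as $\epsilon\to0$.

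Let $\mu$ be any weak limit, as $\epsilon\to0$, of the images of Lebesgue measure under $u_\epsilon'$. It has barycentre $0$ and is supported in the convex set $\{\overline g=0\}$. A barycentre lies in the relative interior of the convex hull of the support, so $\operatorname{supp}\mu\subseteq V(\overline g,0)$. Therefore $w\cdot u_\epsilon'\to0$ in $L^1$, and $w\cdot u_\epsilon\to0$ uniformly. Since $\int H(u_\epsilon)\le0$ and the $u_\epsilon$ are equi-Lipschitz, we conclude that $u_\epsilon\to0$ uniformly.

**Step 4. Strong convergence.** Put $\Phi(x)=\max_\xi\,[P_\epsilon(x)\cdot\xi-\overline g(\xi)]$. This function is Lipschitz and, by (6.1),
$$\Phi(y)-\Phi(x)\ge u_\epsilon'(x)\cdot(P_\epsilon(y)-P_\epsilon(x))\qquad\text{for a.e. }x\text{ and all }y.\tag{6.3}$$
Thus $\Phi'=u_\epsilon'\cdot P_\epsilon'$, and $\Phi-\epsilon H(u_\epsilon)$ is constant. Also $P_\epsilon\in W^{2,\infty}$, with $P_\epsilon''=\epsilon\,\mathcal H(H)(u_\epsilon)\,u_\epsilon'$.

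Add the inequalities (6.3) for $y=x\pm t$. Multiply by $\eta(x)/t^2$, where $0\le\eta\in C_c^\infty(I)$, integrate, and let $t\to0$. Once $\|u_\epsilon\|_\infty\le1$, we obtain
$$\int_I\eta''H(u_\epsilon)\,dx\ge\int_I\eta\;\mathcal H(H)(u_\epsilon)\,u_\epsilon'\cdot u_\epsilon'\,dx\ge\frac13\int_I\eta\,|u_\epsilon'|^2\,dx .$$
The left-hand side tends to zero, so $u_\epsilon'\to0$ in $L^2_{\rm loc}(I)$. Since $D$ is a neighbourhood of $0$, for small $\epsilon$ we have $u_\epsilon'\in D$ on a set of positive measure. By Lemma 2.4, $\mathcal F$ has no minimizer, and (a) fails. ∎

**Remark 6.2.** The criteria of Theorems 5.1 and 6.1 are different for $d\ge3$. Let $M\supseteq\{1,2\}$ and let $g$ be the function of Theorem 3.1. By (3.3) it satisfies (b) of Theorem 6.1, while by Theorem 3.1(d) it violates (c) of Theorem 5.1. In particular, taking $M=\{1,2\}$, the functional of Theorem 3.1 acquires a minimizer when $t(p_1+p_2)$ is added to its potential, for every $t>0$, but has none for $t=0$. So without a condition such as (2.1), one cannot in general pass to the limit in the linear perturbation $\epsilon_n\sigma\cdot p$ used in [14].
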